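# Recovering a non-linearity with an arbitrary scaling function: a sharp maximal inequality and a logarithmic smoothness threshold

Claude

*Autonomous unpublished manuscript*

**List of symbols:**

- $\phi$ – scaling function; $m$ – resolution level
- $P_m$ – orthogonal projection onto the resolution space $V_m$
- $e_\xi(x)=e^{2\pi i\xi x}$
- $H_\gamma$ – class of logarithmic smoothness $\gamma$
- $\tau_p(n)$, $\gamma_*$ – maximal constants and critical exponent of the rearranged trigonometric system
- $R$, $f$ – non-linearity and input density
- $R_N(x;m)$ – estimate of $cR(x)$ from $N$ measurements

**Keywords:** Hammerstein system; Multiscale approximation; Almost everywhere convergence; Maximal inequality; Lower bound

## Abstract

Hasiewicz's multiscale algorithm for Hammerstein systems uses a bounded scaling function of compact support. We study what remains when the scaling function is arbitrary. For functions of bandwidth $\Omega$, the projections of every orthonormal dyadic multiresolution analysis of $L^2(\mathbb R)$ obey a local $L^2$ maximal inequality with constant $O(\log\Omega)$, and this order is attained. In both $L^2$ and $L^1$, the worst multiresolution analysis is as bad as the worst rearrangement of $\Omega$ trigonometric functions, up to absolute constants.

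Consequently, the condition $\int|\hat F|^2\log^\gamma(2+|\xi|)\,d\xi<\infty$ guarantees almost everywhere convergence for every scaling function if $\gamma>\gamma_*$, and does not if $\gamma<\gamma_*$. Here $\gamma_*\in[1,2]$ is the critical exponent for rearranged trigonometric series, whose value we do not determine. For convergence dominated in $L^2_{\rm loc}$ the critical exponent is exactly 2.

For i.i.d. inputs, bounded $R$ and $f$, and the usual resolution levels, the algorithm is therefore consistent almost everywhere on $\{f>0\}$, for every scaling function, once $f$ and $Rf$ have smoothness $\gamma>\gamma_*$. It can fail almost everywhere for a square integrable non-linearity if $\gamma<\gamma_*$, and for a bounded continuous one if $\gamma<1$.

## 1. Introduction

A Hammerstein system is a memoryless non-linearity $R$ followed by linear dynamics. Following the regression approach of Greblicki and Pawlak [2], Hasiewicz [3] estimated $R$ by a ratio of two empirical projections onto a resolution space. He proved consistency at continuity points when the scaling function is bounded and compactly supported. Convergence of the bias is obtained there from the class RB of scaling functions with an integrable decreasing majorant, such as $(1+|x|)^{-b}$ with $b>1$. We ask how much of the consistency is due to the multiresolution structure alone.

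We show that all conditions on the scaling function can be dropped, for convergence almost everywhere, in exchange for logarithmic smoothness of the approximated functions. A lower bound shows that the power of the logarithm cannot be reduced. The examples decay like $\log^2|x|/|x|$, so no algebraic majorant with $b<1$ lowers that power.

The closest earlier result is that of Kelly, Kon and Raphael [9, Theorem 2.1(i)]: if $\phi\in$ RB, then $P_mF\to F$ almost everywhere for all $F\in L^p$, $1\le p\le\infty$. Tao [12] treated further summation methods for rapidly decreasing wavelets. Zayed [13] studied a class containing the non-integrable Shannon wavelet, under conditions such as bounded variation of $F$. The application to wavelets in the recent paper [14] again assumes a radial majorant. We know of no earlier theorem of this kind for all scaling functions. The difficulty is that smoothness of $F$ gives no rate for $\|P_mF-F\|_2$ valid for all $\phi$, so arbitrarily many levels may matter.

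Our main step is to split the response of $P_m$ to a single frequency into a reverse martingale and a sequence of bounded variation. The other tools are classical:

- The martingale of dyadic Riemann sums goes back to Jessen [5].
- The separation of a slow and a periodic variable resembles arguments of Bourgain [1].
- Doubly exponential frequency blocks come from the Orlicz–Tandori theory (see [8]), and random translates from Stein [11].
- The tree ordering in Section 6 is that of Ul'yanov and Olevskii (see [10]).
- The sharp $L^2$ bound for rearranged trigonometric sums is due to Karagulyan [6].

Sections 2–4 describe the system, the approximations and the algorithm. Section 5 states the results, Section 6 constructs the examples, and Section 7 lists the limitations. The theorems are proved in the appendices.

## 2. Statement of the problem

We observe the input $x_k$ and the output

$$y_k=\sum_{j\ge0}\lambda_jR(x_{k-j})+z_k,\qquad z_k=\sum_{j\ge0}\omega_j\varepsilon_{k-j},\tag{2.1}$$

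where $\sum|\lambda_j|<\infty$ and $\sum|\omega_j|<\infty$. The inputs are i.i.d. with a bounded density $f$. The process $\{\varepsilon_k\}$ is a zero-mean white noise of finite variance, independent of the inputs. As in [3], $ER(x_0)=0$ and $c=\lambda_d\ne0$ for a known delay $d$.

We assume $ER^2(x_0)<\infty$, and say explicitly when $R$ is bounded, as it is in [3]. Both $f$ and $g=cRf$ lie in $L^2(\mathbb R)$. The aim is to recover $cR=g/f$.

## 3. Multiscale approximation

Write $\hat F(\xi)=\int F(x)e_{-\xi}(x)\,dx$. A scaling function is a real $\phi\in L^2(\mathbb R)$ for which the functions $\phi_{mn}(x)=2^{m/2}\phi(2^mx-n)$ form orthonormal bases of nested spaces $V_m$ with dense union and trivial intersection. By [4, Chapter 7, Theorem 5.2], this is equivalent to the almost everywhere relations

$$\sum_k|\hat\phi(\xi+k)|^2=1,\qquad \hat\phi(2\xi)=\mu(\xi)\hat\phi(\xi),\qquad \lim_{m\to\infty}|\hat\phi(2^{-m}\xi)|=1,\tag{3.1}$$

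with some 1-periodic $\mu$. They imply $|\mu|\le1$. The projections are given by

$$\widehat{P_mF}(\xi)=\hat\phi(2^{-m}\xi)\sum_k\hat F(\xi+2^mk)\,\overline{\hat\phi(2^{-m}\xi+k)}.\tag{3.2}$$

Put $P^*F=\sup_{m\ge0}|P_mF|$. For $\gamma\ge0$, let $H_\gamma$ consist of the functions with

$$\|F\|_{H_\gamma}^2=\int|\hat F(\xi)|^2\log^\gamma(2+|\xi|)\,d\xi<\infty .$$

An *ordered polynomial of length $n$* is a sum $T=\sum_{k=1}^na_ke_{\sigma(k)}$, where $\sigma$ is a permutation of $\{1,\dots,n\}$. Let $T_l$ be the sum of its first $l$ terms, $T^*=\max_l|T_l|$, and $\|T\|^2=\sum|a_k|^2$. For $p=1,2$ define

$$\tau_p(n)=\max\{\|T^*\|_{L^p[0,1]}:\ T\text{ has length }n,\ \|T\|\le1\}.$$

These numbers are at least 1 and non-decreasing in $n$. Splitting the frequencies into two halves gives

$$\tau_p(2n)\le\sqrt2\,\tau_p(n).\tag{3.3}$$

The Rademacher–Menshov inequality [8] states that orthogonal functions $G_1,\dots,G_n$ satisfy

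$$\Big\|\max_l\Big|\sum_{k\le l}G_k\Big|\Big\|_2\le C\log(n+1)\Big\|\sum_kG_k\Big\|_2.\tag{3.4}$$

Karagulyan [6, Theorem 1.1] proved that $\tau_2(n)\asymp\log n$ for $n\ge2$. Lemma 1 in Section 6, taken with $\epsilon=1/4$, shows that for large $n$

$$C^{-1}(\log n/\log\log n)^{1/2}\le\tau_1(n)\le\tau_2(n).\tag{3.5}$$

A weak-type lower bound without the double logarithm is given in [6, Corollary 1.1]. It follows that

$$\gamma_*:=2\limsup_{n\to\infty}\frac{\log\tau_1(n)}{\log\log n}\in[1,2].$$

Our examples belong to the class $\mathcal D$ of even scaling functions with $\hat\phi$ supported in $[-1,1]$ and

$$|\phi(x)|\le C_0\,\frac{\log^2(2+|x|)}{1+|x|},\tag{3.6}$$

where $C_0$ is a sufficiently large absolute constant.

## 4. Identification algorithm

Let $q_m(x,v)=\sum_n\phi_{mn}(x)\phi_{mn}(v)$ and $\Theta(t)=\sum_n\phi^2(t-n)$. Since $\int_0^1\Theta=1$, the kernel is defined almost everywhere, and for almost every $x$

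$$\int q_m^2(x,v)\,dv=2^m\Theta(2^mx),\qquad \int q_m(x,v)F(v)\,dv=P_mF(x).\tag{4.1}$$

The estimate of [3], in its kernel form, is $R_N=g_N/f_N$, where

$$g_N(x;m)=\frac1N\sum_{k=1}^Nq_m(x,x_k)\,y_{k+d},\qquad f_N(x;m)=\frac1N\sum_{k=1}^Nq_m(x,x_k).$$

We set $R_N=0$ when $f_N=0$. The levels $m=m(N)$ are deterministic and satisfy

$$m(N)\to\infty,\qquad m(N)^2\,2^{m(N)}=O(N).\tag{4.2}$$

The rules $m(N)=\lfloor(2\delta+1)^{-1}\log_2N\rfloor$, $\delta>0$, recommended in [3], satisfy (4.2) and take all large integer values.

## 5. Convergence and its limits

Below, $I$ denotes any interval of length 1.

**Theorem 1:** Let $p\in\{1,2\}$ and let $\Omega\ge2$ be an integer.

(a) For every scaling function and every $F\in L^2(\mathbb R)$ with $\hat F$ supported in $[-\Omega,\Omega]$,

$$\|P^*F\|_{L^p(I)}\le C\,\tau_p(\Omega)\,\|F\|_2 .$$

(b) If $\Omega\ge180$, there are $\phi\in\mathcal D$ and such a function $F\neq0$ with

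$$\|P^*F\|_{L^p[0,1]}\ge C^{-1}\tau_p(\Omega)\,\|F\|_2 .$$

The constant $C$ is absolute. In particular, the best constant for $p=2$ has exact order $\log\Omega$.

*Proof:* See Appendix A.

Let $f_0$ be the probability density proportional to $x^{-4}\sin^4(\pi x/8)$. It is bounded, has finite variance, and is positive on $[0,1]$ and almost everywhere. Its Fourier transform is supported in $[-1/4,1/4]$.

**Theorem 2:**

(a) Let $\phi$ be any scaling function and $F\in H_\gamma$. If $\gamma>\gamma_*$, then $P_mF\to F$ almost everywhere. If $\gamma>2$, then moreover

$$\int_I\sup_{m\ge a}|P_mF-F|^2\,dx\to0\quad\text{as }a\to\infty.\tag{5.1}$$

(b) Let $0\le\gamma<2$. There are $\phi\in\mathcal D$ and a real 1-periodic $R$, with $\int_0^1R=0$ and $\int_0^1R^2<\infty$, such that $F=Rf_0\in H_\gamma$ and $P^*F\notin L^2[0,1]$. If $\gamma<\gamma_*$, they can be chosen so that

$$\limsup_{m\to\infty}|P_mF(x)|=\infty\quad\text{for almost every }x.\tag{5.2}$$

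If $\gamma<1$, then (5.2) can be achieved with $R$ continuous.

*Proof:* See Appendix B.

**Theorem 3:** Let the assumptions of Section 2 and condition (4.2) hold.

(a) Suppose that at least one of $R$ and $\Theta$ is bounded. If $f$ and $Rf$ belong to $H_\gamma$ for some $\gamma>\gamma_*$, then

$$R_N(x;m(N))\to cR(x)\quad\text{in probability}$$

for almost every $x$ with $f(x)>0$. For bounded $R$ this holds for every scaling function.

(b) Let $0\le\gamma<\gamma_*$ and $f=f_0$. Take $\phi$ and $R$ from Theorem 2(b) satisfying (5.2), so that $\Theta$ is bounded and $f,Rf\in H_\gamma$. If $m(N)$ takes all large integer values, then for almost every $x$ there is a sequence of sample sizes along which $|R_N(x;m(N))|\to\infty$ in probability.

*Proof:* See Appendix C.

**Remark 5.1:** An integrable function of bounded variation has $|\hat F(\xi)|\le C/(1+|\xi|)$, so it lies in every $H_\gamma$. A centred quantizer with uniform input, as in the experiment of [3], is therefore recovered almost everywhere with any scaling function.

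**Remark 5.2:** Remark 4.1 of [3] allows the level to vary with the estimation point. The integral in (5.1) is the supremum of the integrated squared approximation error over all measurable choices $m(x)\ge a$. For this criterion the critical exponent is exactly 2.

**Remark 5.3:** The arguments of Appendix B also identify $\gamma_*$ as the infimum of those $\gamma$ for which $\sum|a_k|^2\log^\gamma(k+1)<\infty$ forces every rearrangement of $\sum a_ke_k$ to converge almost everywhere. Finding it is part of a problem of Ul'yanov; see [6, 7].

## 6. Examples

### 6.1. A scaling function that performs prescribed rearrangements

Let $\sigma_\nu$ be any permutations of $\{1,\dots,n_\nu\}$, $\nu\ge1$. Take disjoint open intervals $J_\nu\subset J=(1/3,2/5)$ of length $2^{-\nu}/15$. Let $M_\nu$ be the least integer with $2^{M_\nu}|J_\nu|\ge n_\nu+2$. There is an integer $\Lambda_\nu$ such that

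$$(\Lambda_\nu,\Lambda_\nu+n_\nu+1)\subset2^{M_\nu}J_\nu\subset(0,\,90\cdot2^\nu n_\nu).\tag{6.1}$$

Choose integers $D_\nu\ge2^\nu n_\nu^2$ so that the levels $m_\nu=M_\nu+D_\nu$ satisfy $m_{\nu+1}\ge m_\nu+n_\nu$.

Define a depth $\delta$ on $J$ as follows. For $\theta\in J_\nu$, put $\delta(\theta)=D_\nu+k$ if $|2^{M_\nu}\theta-\Lambda_\nu-\sigma_\nu(k)|<1/2$ for some $k$, and $\delta(\theta)=D_\nu$ otherwise. Put $\delta=0$ on the rest of $J$. Now let

$$A=\{2^{-j}\theta:\ \theta\in J,\ 0\le j<\delta(\theta)\},$$

$$S_+=([0,\tfrac12]\setminus A)\cup(1-A),\qquad S=S_+\cup(-S_+),\qquad \hat\phi=1_S .$$

*Conditions (3.1).* The set $S$ arises from $[-1/2,1/2]$ by moving $A$ and $-A$ by integers. Its integer translates therefore tile the line, which is the first condition.

Next we show $S/2\subset S$. It suffices to check that $\xi/2=2^{-j}\theta\in A$ implies $\xi\notin S$. If $j\ge1$, then $\xi\in A$, so $\xi\notin S$. If $j=0$, then $\xi>1/2$ and $1-\xi\in(1/5,1/3)$. This interval misses $A$, so again $\xi\notin S$. The second condition follows, with $\mu$ the periodization of $1_{S/2}$.

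The third condition holds because each dyadic orbit meets $J$ at most once and $\delta$ is finite.

*The projections.* By (3.2), $P_m$ restricts the Fourier transform to $2^mS$. For $\theta\in J$, we have $2^M\theta\in2^mS$ exactly when $m\ge M+\delta(\theta)$. Hence, if $\hat G$ is carried by the set $\big||\xi|-\Lambda_\nu-\sigma_\nu(k)\big|<1/2$, then

$$P_mG=G\ \text{ for }m\ge m_\nu+k,\qquad P_mG=0\ \text{ otherwise}.\tag{6.2}$$

*Decay.* Clearly $|\phi|\le1$. Let $|x|\ge2$. Adding or removing a frequency interval of length $\ell$ changes $\phi(x)$ by at most $\min(\ell,1/|x|)$. The set $A$ consists of the intervals $2^{-j}J_\nu$ with $j<D_\nu$, together with at most $n_\nu^2\le 2^{-\nu}D_\nu$ intervals of length at most $2^{-D_\nu}$ for each $\nu$. Therefore

$$|\phi(x)|\le\frac1{|x|}+4\sum_{\nu,j}\min\Big(2^{-\nu-j},\frac1{|x|}\Big)+4\sum_\nu2^{-\nu}D_\nu\min\Big(2^{-D_\nu},\frac1{|x|}\Big).$$

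The two sums are $O(\log^2|x|/|x|)$ and $O(\log|x|/|x|)$, with absolute constants. Thus $\phi\in\mathcal D$.

### 6.2. A bounded polynomial with large partial sums

**Lemma 1:** Let $0<\epsilon<1/2$. For all sufficiently large integers $h$ there is an ordered polynomial $T$ of length at most $h^{Ch}$ such that $|T|\le1$ everywhere, and $T^*\ge\sqrt{\epsilon h}/4$ on $[0,1]$ outside a set of measure at most $2\epsilon$.

*Proof:* Attach a variable $s_w$ to each word $w\in\{\pm1\}^k$, $0\le k<h$, and write $w|i$ for the prefix of length $i$. Put $B=\lceil\sqrt{h/\epsilon}\rceil$. For each word all of whose prefix sums have modulus less than $B$, define

$$\psi_w(s)=s_w\prod_{i=0}^{k-1}\frac{1+w_{i+1}s_{w|i}}2 .$$

If the $s_w$ are signs, they determine a path from the empty word: on reaching $w$, append $s_w$. Then $\psi_w$ equals $s_w$ on the path and 0 off it. So $\sum\psi_w$ is the walk with these steps, stopped at $\pm B$, and $|\sum\psi_w|\le B$. By multilinearity, this bound holds for all $s_w\in[-1,1]$.

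Order the words by their distinct labels $\sum_iw_i2^{-i}$. A word on the path precedes the path's endpoint, of length $h$, exactly when the step taken from it is $+1$. If the walk never reaches $\pm B$, one partial sum of $\sum\psi_w$ therefore counts the positive steps, and is at least $(h-B)/2$. For independent uniform signs this happens with probability at least $1-h/B^2\ge1-\epsilon$, by Kolmogorov's inequality.

Realize the signs as $s_w=\chi(t_w)$, where $\chi(t)=\operatorname{sgn}\cos2\pi t$ and the $t_w$ are independent and uniform on $[0,1]$. Let $\rho$ be the Fejér mean of $\chi$ of degree $h^5$. Then $|\rho|\le1$, $\int_0^1\rho=0$, and $\|\rho-\chi\|_1\le Ch^{-5/2}$ by Parseval's identity.

Replace $\chi$ by $\rho$, one factor at a time. This changes a term $\psi_w$ of length $k$ by at most $(k+1)2^{-k}\|\rho-\chi\|_1$ in $L^1$. The sum of all these changes is at most $Ch^{-1/2}$. For large $h$, the largest partial sum thus remains at least $(h-B)/2-1$ with probability at least $1-2\epsilon$.

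The new $\psi_w$ are trigonometric polynomials in $\mathbf t=(t_w)$. Their spectra are disjoint, because $w$ is the longest word at which a frequency vector of $\psi_w$ has a non-zero coordinate. There are at most $K=2^h(2h^5+1)^h$ frequency vectors $\mathbf k$ in all.

Choose $\mathbf b$ with coordinates in $\{1,\dots,K^2\}$ so that the integers $\mathbf k\cdot\mathbf b$ are distinct. This is possible because, for a random choice, each pair collides with probability at most $K^{-2}$. Substitute $\mathbf t=\mathbf bx+\mathbf t_0$. By Fubini's theorem, for some $\mathbf t_0$ the exceptional set of $x\in[0,1]$ has measure at most $2\epsilon$.

All frequencies now have modulus at most $W=h^6K^2$. Multiply by $e_{W+1}/B$, list the terms word by word, and add zero terms. The resulting ordered polynomial has length $2W+1\le h^{Ch}$, and $((h-B)/2-1)/B\ge\sqrt{\epsilon h}/4$ for large $h$. □

## 7. Conclusions

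For consistency almost everywhere, boundedness and compact support of the scaling function can be replaced by logarithmic smoothness of $f$ and $Rf$. Under a majorant $(1+|x|)^{-b}$ with $b>1$, the approximations converge without any smoothness [9]. For every $b<1$, the critical smoothness is already that of a completely arbitrary scaling function.

The results have the following limitations.

1. We identify $\gamma_*$ with a classical exponent but do not compute it. The endpoint exponents and the majorant with $b=1$ are not treated.
2. For bounded non-linearities, failure is proved only for $\gamma<1$.
3. Theorem 3(a) gives no rate, and (4.2) is slightly stronger than the condition $2^m/N\to0$ of [3].
4. Without compact support, the estimate no longer has the finite local representation that makes the algorithm of [3] economical.

## Appendix A. Proof of Theorem 1

Let $r$ be the least integer with $2^r\ge2\Omega$. The functions $P_0F,(P_1-P_0)F,\dots$ are orthogonal. By (3.4) and (3.5),

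$$\Big\|\max_{0\le m\le r}|P_mF|\Big\|_2\le C\log(r+2)\|F\|_2\le C\tau_1(\Omega)\|F\|_2 .$$

For part (a) it remains to treat $m\ge r$.

**I. Response to one frequency.** For almost every $\xi$, put $\alpha_m(\xi)=|\hat\phi(2^{-m}\xi)|^2$ and

$$u_m(t,\xi)=\overline{\hat\phi(2^{-m}\xi)}\sum_k\hat\phi(2^{-m}\xi+k)\,e_{2^mk}(t).$$

In this step, norms are taken in $L^2([0,1],dt)$. By (3.1), $\|u_m\|^2=\alpha_m$.

Let $\mathbb E_m$ average a 1-periodic function over its translates by multiples of $2^{-m}$. It retains the frequencies divisible by $2^m$. These operators are conditional expectations for decreasing $\sigma$-fields, so Doob's inequality gives

$$\big\|\sup_m|G-\mathbb E_mG|\big\|\le3\|G\|.\tag{A.1}$$

Put $\zeta=2^{-m-1}\xi$ and $\beta_m=|\mu(\zeta)|^2\le1$. Since $\hat\phi(2\zeta+2l)=\mu(\zeta)\hat\phi(\zeta+l)$ for all integers $l$,

$$\mathbb E_{m+1}u_m=\beta_mu_{m+1},\qquad \alpha_m=\beta_m\alpha_{m+1}.$$

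Hence $u_{m+1}-u_m=v_m-\Delta_m$, where $v_m=(1-\beta_m)u_{m+1}$ and $\Delta_m=u_m-\mathbb E_{m+1}u_m$. Their norms satisfy

$$\|v_m\|=(1-\beta_m)\sqrt{\alpha_{m+1}}\le2\big(\sqrt{\alpha_{m+1}}-\sqrt{\alpha_m}\big),$$

$$\|\Delta_m\|^2=\alpha_m-\beta_m^2\alpha_{m+1}\le\alpha_{m+1}-\alpha_m .$$

The frequencies of $\Delta_m$ are odd multiples of $2^m$, so the $\Delta_m$ are orthogonal. Set $\Delta=\sum_{j\ge r}\Delta_j$ and $v_{r-1}=u_r$. Telescoping gives

$$u_m=\sum_{j=r-1}^{m-1}v_j-(\Delta-\mathbb E_m\Delta),\qquad \sum_j\|v_j\|\le2,\qquad \|\Delta\|\le1.\tag{A.2}$$

Starting instead from a level $a\ge r$ and using (A.1), we also obtain

$$\Big\|\sup_{m\ge a}|u_m-u_a|\Big\|\le2(1-\sqrt{\alpha_a})+3\sqrt{1-\alpha_a}\le5\sqrt{1-\alpha_a}.\tag{A.3}$$

**II. Multipliers of bounded variation.**

**Lemma 2:** If $h_1,\dots,h_L\in L^2[-\Omega,\Omega]$ and $h=\sum_j|h_j|$, then

$$\Big\|\max_l\Big|\sum_{j\le l}\int h_j(\xi)e_\xi\,d\xi\Big|\Big\|_{L^p(I)}\le\tau_p(2\Omega)\|h\|_2 .$$

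*Proof:* Write $\xi=k+s$, with $k$ an integer, $-\Omega\le k<\Omega$, and $0\le s<1$. By Minkowski's inequality, the left side is at most

$$\int_0^1\Big\|\max_l\Big|\sum_{j\le l}\sum_kh_j(k+s)e_k\Big|\Big\|_{L^p[0,1]}ds .$$

For fixed $s$, the integrand is a convex function of the array $(h_j(k+s))_{j,k}$. This array lies in the product, over $k$, of the $\ell^1$ balls of radii $h(k+s)$. At an extreme point of that product, each $k$ has at most one non-zero entry. Up to a common unimodular factor, the sums are then partial sums of one ordered polynomial of length $2\Omega$.

The integrand is therefore at most $\tau_p(2\Omega)\big(\sum_kh(k+s)^2\big)^{1/2}$. The Cauchy–Schwarz inequality in $s$ completes the proof. □

**III. Two variables.** Define

$$U_m(y,t)=\int\hat F(\xi)\,u_m(t,\xi)\,e_\xi(y)\,d\xi,\qquad U^*=\sup_{m\ge r}|U_m|.$$

For almost every $t$, each $U_m(\cdot,t)$ is a continuous $L^2$ function with spectrum in $[-\Omega,\Omega]$. Moreover,

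$$P_mF(x)=U_m(x,x)\quad\text{for almost every }x.\tag{A.4}$$

To see this, truncate the series for $u_m$. The resulting functions of $x$ converge to $P_mF$ in $L^2(\mathbb R)$ by (3.2). They converge to $U_m(x,x)$ in $L^2(I)$ by Minkowski's inequality and dominated convergence, since $\hat F\in L^1$.

Insert (A.2) into $U_m$. The martingale part is $G-\mathbb E_mG$, where $G(y,t)=\int\hat F(\xi)\Delta(t,\xi)e_\xi(y)\,d\xi$. By Plancherel's theorem and (A.1), its supremum over $m$ has norm at most $3\|F\|_2$ in $L^2(\mathbb R\times[0,1])$.

For the other part, fix $t$ and apply Lemma 2 with $h_j=\hat F\,v_j(t,\cdot)$. Monotone convergence allows infinitely many $j$. By (A.2), $\int_0^1\|h\|_2^2\,dt\le4\|F\|_2^2$. Altogether, for every unit interval $I$,

$$\|U^*\|_{L^p(I\times[0,1])}\le Q:=\big(3+2\tau_p(2\Omega)\big)\|F\|_2.\tag{A.5}$$

**IV. Return to the diagonal.** Take a Schwartz function whose Fourier transform equals 1 on $[-1/2,1/2]$. Its $L^1$-normalized dilate by $2^r$ reproduces $U_m(\cdot,t)$ under convolution. With $\kappa(z)=2^r(1+2^r|z|)^{-2}$, this gives

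$$U^*(x,x)\le C\int\kappa(z)\,U^*(x-z,x)\,dz .$$

For $0\le s\le2^{-r}$ we have $\kappa(z-s)\le4\kappa(z)$, and so

$$U^*(x,x)\le4C\int\kappa(z)\,U^*(x-z+s,x)\,dz .$$

Take the $L^p$ norm over $(x,s)\in I\times[0,2^{-r}]$ with the measure $2^r\,dx\,ds$. For fixed $z$, substitute $y=x-z+s$, which ranges within an interval $I_z$ of length 2. Since $U^*$ has period $2^{-r}$ in its second variable,

$$2^r\int_0^{2^{-r}}\!\!\int_IU^*(x-z+s,x)^p\,dx\,ds\le\int_{I_z}\int_0^1U^*(y,t)^p\,dt\,dy\le2Q^p .$$

Minkowski's inequality now gives $\|U^*(x,x)\|_{L^p(I)}\le CQ$. Together with (A.4) and (3.3), this proves (a).

**V. Lower bound.** Let $n_1=\lfloor\Omega/180\rfloor$, and let $T$ attain $\tau_p(n_1)$ with $\|T\|=1$. Use its permutation as $\sigma_1$ in Section 6.1, and put $F=f_0e_{\Lambda_1}T$.

By (6.1), the spectrum of $F$ lies in $[0,\Omega]$. Its terms have disjoint spectra, so $\|F\|_2=\|f_0\|_2$. By (6.2), $P^*F=f_0T^*$. Since $f_0$ is bounded below on $[0,1]$, (3.3) gives (b). One of the real and imaginary parts of $F$ gives a real example. □

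## Appendix B. Proof of Theorem 2

**I. Convergence.** If $\hat F$ has compact support, then (A.3), (A.4) and Minkowski's inequality give, for large $a$,

$$\Big\|\sup_{m\ge a}|P_mF-P_aF|\Big\|_{L^2(I)}\le5\int|\hat F|\sqrt{1-\alpha_a}\,d\xi .$$

The right side tends to zero by (3.1). Since $P_aF\to F$ in $L^2$, (5.1) holds for such $F$.

For general $F\in H_\gamma$, let $\Omega_j=2^{2^j}$, and let $F_j$ be the part of $F$ with frequencies $\Omega_{j-1}<|\xi|\le\Omega_j$. Then $\|F_j\|_2\le C2^{-j\gamma/2}\|F\|_{H_\gamma}$.

Take $p=1$ if $\gamma>\gamma_*$, or $p=2$ if $\gamma>2$. In either case $\tau_p(\Omega_j)\le C2^{j\gamma'/2}$ for some $\gamma'<\gamma$. Theorem 1(a) yields $\sum_j\|P^*F_j\|_{L^p(I)}<\infty$.

For the tail $G=\sum_{j>j_0}F_j$, the $L^p(I)$ norm of $\sup_{m\ge0}|P_mG-G|$ therefore tends to zero as $j_0\to\infty$. Since $F-G$ has compact spectrum, $\sup_{m\ge a}|P_mF-F|\to0$ in $L^p(I)$. This sequence is monotone in $a$, so it also tends to zero almost everywhere. Part (a) follows.

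**II. The form of the counterexamples.** Let $T^\nu$ be ordered polynomials of lengths $n_\nu$ with

$$\|T^\nu\|\le\eta_\nu:=2^{-\nu}(\nu+\log n_\nu)^{-\gamma/2}.\tag{B.1}$$

Build $\phi$ from their permutations as in Section 6.1. For unimodular numbers $\zeta_\nu$, put

$$R=\sum_\nu\operatorname{Re}\big(\zeta_\nu e_{\Lambda_\nu}T^\nu\big),\qquad F=Rf_0 .$$

The series converges in $L^2[0,1]$ and has mean zero. By (6.1) and (B.1), the $\nu$th term of $F$ has $H_\gamma$ norm at most $C2^{-\nu}$. Hence $F\in H_\gamma$.

Different $\nu$ use disjoint ranges of levels, so (6.2) gives

$$P_{m_\nu+l}F-P_{m_\nu}F=f_0\operatorname{Re}\big(\zeta_\nu e_{\Lambda_\nu}T^\nu_l\big),\qquad1\le l\le n_\nu.\tag{B.2}$$

**III. The case $\gamma<2$.** Choose $n_\nu$ so large that $\eta_\nu\tau_2(n_\nu)\ge\nu$, and let $T^\nu$ be extremal with norm $\eta_\nu$. For one of the choices $\zeta_\nu\in\{1,i\}$, the maximum over $l$ of the modulus of (B.2) has $L^2[0,1]$ norm at least $\nu/C$. This maximum is at most $2P^*F$. Hence $P^*F\notin L^2[0,1]$.

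**IV. A criterion for (5.2).** Suppose that

$$(T^\nu)^*\ge4^\nu\ \text{ on }[0,1]\text{ outside a set of measure at most }2^{-\nu}.\tag{B.3}$$

For $\zeta$ uniform on the unit circle and any complex $z$, the event $|\operatorname{Re}\zeta z|<2^{-\nu}|z|$ has probability at most $2^{-\nu}$. By Fubini's theorem, we can choose $\zeta_\nu$ so that

$$\max_l\big|\operatorname{Re}(\zeta_\nu e_{\Lambda_\nu}T^\nu_l)\big|\ge2^\nu$$

outside a set of measure at most $2^{1-\nu}$. The Borel–Cantelli lemma, periodicity and (B.2) then give (5.2).

**V. The case $\gamma<\gamma_*$.** Fix $\gamma'\in(\gamma,\gamma_*)$. For arbitrarily large $n$ there is $T$ of length $n$ with $\|T\|=1$ and $\|T^*\|_1>\tau:=(\log n)^{\gamma'/2}\ge1$.

Since $\int_0^\infty\min(1,\tau^2/(4s^2))\,ds=\tau$, some level set $Z=\{T^*>s\}\subset[0,1]$ satisfies $s^2|Z|\ge\tau^2/4$. As $T^*\le\sqrt n$, we have $|Z|\ge1/(4n)$.

Let $L=\lceil\nu/|Z|\rceil\le2\nu/|Z|$. By averaging over independent uniform shifts, there are $t_1,\dots,t_L$ for which the sets $Z+t_i$ cover the circle up to measure $(1-|Z|)^L\le2^{-\nu}$. Concatenate the polynomials

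$$L^{-1/2}e_{(i-1)n}(x)\,T(x-t_i),\qquad i=1,\dots,L .$$

The result has norm 1 and length $n_\nu=Ln\le8\nu n^2$. Each partial sum of a block is a difference of two partial sums of the whole. So on the covered set the maximal partial sum is at least $s/(2\sqrt L)\ge\tau/(6\sqrt\nu)$.

Multiply by $\eta_\nu$ to obtain $T^\nu$. Since $\gamma'>\gamma$, (B.3) holds when $n$ is large enough.

**VI. The case $\gamma<1$.** Let $T^\nu$ be $\eta_\nu$ times the polynomial of Lemma 1 with $\epsilon=2^{-\nu-1}$. Since $\log n_\nu\le Ch\log h$ and $\gamma<1$, we have $\eta_\nu\sqrt{\epsilon h}\to\infty$ as $h\to\infty$. Thus (B.3) holds for large $h$. Also $|T^\nu|\le2^{-\nu}$, so the series for $R$ converges uniformly and $R$ is continuous. □

## Appendix C. Proof of Theorem 3

**I. Bias error.** Independence, $ER(x_0)=0$ and (4.1) give, for almost every $x$ and all $m$,

$$Eg_N(x;m)=P_mg(x),\qquad Ef_N(x;m)=P_mf(x).$$

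**II. Variance error.** Put $K_k=q_m(x,x_k)$, $W_k=R(x_k)$ and $\Gamma_m(x)=E[K_0^2(1+W_0^2)]$.

The variables $K_kW_k$ are i.i.d. For fixed $j\ne0$, the variables $K_kW_{k+j}$ are centred and uncorrelated: in a product of two distinct ones, some factor $W$ is independent of all the other factors. For each fixed $j$, the variables $K_k\varepsilon_{k+j}$ are also centred and uncorrelated. Expanding (2.1) and adding standard deviations gives

$$\operatorname{var}g_N(x;m)+\operatorname{var}f_N(x;m)\le C\,\Gamma_m(x)/N,$$

where $C$ depends only on the system and the noise.

We claim that $\int_I\Gamma_m\le C2^m$ for $m\ge0$. If $R$ is bounded, then $\Gamma_m(x)\le C2^m\Theta(2^mx)$ by (4.1), and $\Theta$ has mean 1. If $\Theta$ is bounded, integrate first in $x$, using (4.1) and the symmetry of $q_m$.

Consequently $\sum_{m\ge1}\Gamma_m(x)/(m^22^m)<\infty$, and so $\Gamma_m(x)=o(m^22^m)$, for almost every $x$. By (4.2), both variances tend to zero at such points.

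**III. The ratio.** Part (a) follows by applying Theorem 2(a) to $g$ and $f$.

In part (b), Theorem 2(a) applies to $f_0$, so $f_N\to f_0(x)>0$ in probability for almost every $x$. By (5.2), for almost every $x$ there are increasing levels $m^{(i)}$ with $|P_{m^{(i)}}g(x)|\to\infty$. Choose $N_i$ with $m(N_i)=m^{(i)}$. Along these sample sizes $|g_N|$, and hence $|R_N|$, tends to infinity in probability. □
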